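# Optimal Spectral Bounds for Independent Embeddings of Representation Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

Searching a collection of trained networks is cheap when each internal site is stored as one short vector and dissimilarities are read off from distances. Lin, Herbst and Jegelka showed that, on a finite bank of sites, $r$ coordinates reproduce all distances up to $\sqrt{2\lambda_{r+1}}$, where $\lambda_1\ge\lambda_2\ge\cdots$ is the spectrum of the bank. We determine the best possible bound of this kind. For every spectrum and every diameter, an explicit formula gives the worst-case error, up to absolute constant factors in the error and the dimension. The formula does not involve the number of sites. Up to these constants, it improves both the spectral bound and the additive bound that follows from Jain's sharp Johnson–Lindenstrauss lemma. For polynomial decay, the optimal error has order $\sqrt{\lambda_r/r}$, and so does the optimal retrieval regret. For $\lambda_k=e^{-\gamma k^a}$, we show, with no loss in dimension, that the optimal error has order $\sqrt{\lambda_{r+1}/(1+r^{1-a}\log r)}$.

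## 1 Introduction

Comparing internal representations across trained models helps to locate corresponding layers and reusable components. Lin, Herbst and Jegelka (2026) predict such comparisons from architectures and weights. Their independent estimator, PARIS-Ind, assigns a vector to each site and scores a pair by a calibrated Euclidean distance. Storage and search time grow with the length of these vectors.

Their theorem on finite-bank realizability and spectral approximation (Theorem 8 there) relates this length to accuracy. If the uncalibrated targets are Euclidean and the calibration is $L_q$-Lipschitz, some $r$-dimensional predictor satisfies

$$0\le Y_{ij}-\widehat Y_{ij}\le L_q\sqrt{2\lambda_{r+1}}\qquad\text{for all }i,j. \tag{1}$$

This predictor keeps $r$ principal coordinates and discards the rest. Johnson–Lindenstrauss (JL) maps use all coordinates, but their guarantees ignore the spectrum and deteriorate as the bank grows. We therefore ask:

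> *Given the spectrum and the diameter of a bank, how many coordinates are needed to reproduce all of its scores to a prescribed accuracy?*

**We make four contributions.** *(i)* We prove an upper bound that uses the whole spectrum and retains the one-sidedness of (1). *(ii)* We prove a matching lower bound for every spectrum and diameter, valid for arbitrary nonlinear embeddings. *(iii)* For spectra of exponential type, where a constant factor in the dimension matters, we determine the optimal error in dimension exactly $r$. *(iv)* We prove a lower bound on expected retrieval regret that is sharp under polynomial decay.

## 2 Related work

**Dimension reduction for finite sets.** Jain (2026) proved that $N$ points in $\mathbb R^d$ embed with distortion $1+\varepsilon$ in dimension $O(\min\{d,N,\varepsilon^{-2}\log(2+\varepsilon^2N)\})$. This matches the lower bounds of Larsen and Nelson (2017) and Alon and Klartag (2017). None of these results takes the spectrum into account.

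Our upper bound builds on Jain's rank-reduction step. We need a different tolerance for each vector, as in Lovett and Meka (2015) and in prioritized embeddings (Elkin et al., 2015). We replace Jain's random walk by the maximization of one potential; for earlier potential-based versions of discrepancy walks, see Levy et al. (2017). Our lower bound adapts the encoding argument of Larsen and Nelson and the randomized rounding of Alon and Klartag to configurations with a prescribed spectrum.

**Bounds that use the spectrum.** Keeping the leading principal coordinates and compressing the residual was proposed by Błasiok and Tsourakakis (2016), whose guarantee depends on $\log N$. Shukla et al. (2024) bound the average error of the same scheme. Gaussian-width bounds (Gordon, 1988) avoid dependence on $N$, but lose a logarithmic factor here (Sec. 4). Udell and Townsend (2019), Budzinskiy (2023) and Modell (2024) study entrywise low-rank approximation of matrices, which is a different error criterion.

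**Dimension and retrieval.** Bangachev et al. (2026) study the margins attainable in low dimension, and Arvanitakis et al. (2026) study triplet accuracy. Our retrieval bound concerns regret under a spectral constraint. It counts sign patterns, following Alon, Frankl and Rödl (1985).

## 3 Spectral approximation of a finite bank

**Notation.** Logarithms are natural. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Unless stated otherwise, $c,C>0$ are absolute constants that may change between occurrences.

### 3.1 Problem formulation

We use the setting of (1). A *bank* consists of $N$ sites with distinct backbone summaries and targets $Y_{ij}=q(D_{ij})$. The calibration $q$ is strictly increasing with $q(0)=0$, and $B=-\frac12JD^{\circ2}J\succeq0$, where $J$ is the centering matrix. Equivalently,

$$D_{ij}=\|x_i-x_j\|,\qquad \textstyle\sum_i x_i=0,$$

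for some Euclidean points $x_i$, which need not be distinct. The *spectrum* of the bank is that of $B$, padded with zeros. Its nonzero part is that of the scatter matrix $\sum_i x_ix_i^\top$.

An $r$-dimensional predictor has the form $\widehat Y_{ij}=q(\|z_i-z_j\|)$ with $z_i\in\mathbb R^r$. Lin et al. show that a ReLU readout with one hidden layer of width $N-1$ can produce any such vectors: one projects the summaries injectively onto a line and interpolates. Only the geometry remains to be understood.

Let $\lambda=(\lambda_k)_{k\ge1}$ be nonnegative and nonincreasing, and let $\Delta\in(0,\infty]$. Let $\mathcal B(\lambda,\Delta)$ be the class of banks, of any size, with diameter at most $\Delta$ and $k$-th eigenvalue at most $\lambda_k$ for every $k$. The optimal worst-case error is

$$\mathcal E_r=\sup_{\mathcal B(\lambda,\Delta)}\ \inf_{z_i\in\mathbb R^r}\ \max_{i,j}\big|D_{ij}-\|z_i-z_j\|\big|.$$

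Upper bounds pass to calibrated scores when $q$ is Lipschitz. Lower bounds pass with a factor $\ell_q$ when $q$ has slope at least $\ell_q$ up to twice the diameter. The exponential calibration of Lin et al. has both properties.

### 3.2 Theoretical properties

Define

$$\tau_k=\min\{\lambda_k,\Delta^2\},\qquad n_k=k\max\{1,\lambda_k/\Delta^2\},\qquad h_r(x)=\min\Big\{1,\frac{\log(2+x/r)}{r}\Big\},$$

and

$$\Psi_r=\sup_{k>r}\sqrt{\tau_k\,h_r(n_k)}.$$

Note that $\tau_kn_k=k\lambda_k$. Thus $n_k$ is the number of points of squared length $\tau_k$ that $k$ eigenvalues of size $\lambda_k$ can accommodate.

**Theorem 1 (Optimal spectral approximation).** *There are absolute constants $c,C>0$ and $A\in\mathbb N$ such that the following hold for all $\lambda$, $\Delta$ and $r\ge1$.*

*(i) Every bank in $\mathcal B(\lambda,\Delta)$ has vectors $z_i\in\mathbb R^{2r}$ with*
$$0\le D_{ij}-\|z_i-z_j\|\le C\Psi_r\qquad\text{for all }i,j.$$

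*(ii) $\mathcal E_r\ge c\,\Psi_{Ar}$.*

*(iii) If $\lambda$ and $\Delta$ are the spectrum and diameter of an $N$-site bank, then (ii) is witnessed by a bank with at most $11N$ sites and exactly the same nonzero eigenvalues.*

In particular, for $r\ge2$, the right side of (1) can be replaced by
$$L_q\min\big\{\sqrt{2\lambda_{r+1}},\ C\Psi_{\lfloor r/2\rfloor}\big\}$$
under the same hypotheses. Inverting the bound answers the question of Sec. 1.

**Corollary 2 (Optimal dimension).** *Let $r^\star(\varepsilon)$ be the least $r\ge1$ with $\mathcal E_r\le\varepsilon$. With $\sup\emptyset=0$, put*
$$d(\varepsilon)=1+\sup_{k:\,\tau_k>\varepsilon^2}\min\Big\{k,\ \frac{\tau_k}{\varepsilon^2}\log\Big(2+\frac{\varepsilon^2n_k}{\tau_k}\Big)\Big\}.$$
*Then $c\,d(C\varepsilon)\le r^\star(\varepsilon)\le C\,d(c\varepsilon)$.*

When the spectrum decays rapidly, $\Psi_r$ and $\Psi_{Ar}$ are far apart. Theorem 1 then determines the dimension but not the error at a fixed $r$. A second pair of bounds, Props. 11 and 12, gives the following.

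**Theorem 3 (Rapid decay).** *Let $\lambda_k=e^{-\gamma k^a}$ with $a,\gamma>0$, and let $\Delta=\infty$. For $r\ge2$,*
$$\mathcal E_r^2\asymp\frac{\lambda_{r+1}}{1+r^{1-a}\log r},$$
*with constants depending only on $a$ and $\gamma$.*

Finally, a *retrieval task* on a bank is a distribution over query sites and candidate lists. The predictor returns the candidate with the smallest predicted score, breaking ties by list position. Its regret is the $D$-distance from the query to this candidate, minus the distance to the best candidate. Let $\mathcal R_r$ be the supremum, over banks in $\mathcal B(\lambda,\Delta)$ and tasks, of the infimum of the expected regret over $r$-dimensional predictors.

**Theorem 4 (Retrieval).** *For all $\lambda$, $\Delta$ and $r\ge1$,*
$$c\sqrt{\tau_{Ar}/r}\le\mathcal R_r\le2\mathcal E_r.$$
*The lower bound holds already for lists of two candidates.*

The upper bound in Theorem 4 is the stability estimate of Lin et al. (Prop. 10 there). All proofs are in Apps. A–C.

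## 4 Examples

**Standard spectra.** For $\Delta=\infty$, the orders of the squared errors are as follows.

| $\lambda_k$ | Bound (1) | Optimum $\mathcal E_r^2$ |
|---|---|---|
| $1/\log(k+1)$ | $1/\log r$ | $1/r$ |
| $k^{-\alpha}$, $\alpha>0$ | $r^{-\alpha}$ | $r^{-\alpha-1}$ |
| $e^{-\gamma k^a}$, $0<a<1$ | $\lambda_{r+1}$ | $\lambda_{r+1}/(r^{1-a}\log r)$ |
| $e^{-\gamma k}$ | $\lambda_{r+1}$ | $\lambda_{r+1}/\log r$ |
| $e^{-\gamma k^a}$, $a>1$ | $\lambda_{r+1}$ | $\lambda_{r+1}$ |

The first two rows follow from Theorem 1. Up to constants, the supremum defining $\Psi_r$ is attained at $k=r^2+1$ and $k=r+1$, respectively. In the second row, Theorem 4 also gives $\mathcal R_r\asymp r^{-(\alpha+1)/2}$.

**Bounded trace.** Since $h_r(n_k)\le2n_k/r^2$ for $k>r$, every bank can be approximated in dimension $r$ with error $C\sqrt{\operatorname{tr}B}/r$. A flat spectrum of rank $Ar+1$ shows that this is optimal. From the trace alone, (1) gives only the order $\sqrt{\operatorname{tr}B/r}$.

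**Comparison with JL bounds.** Applying Jain's theorem to the residual after $r$ principal coordinates gives error $C\sqrt{\tau_{r+1}h_r(N)}$ in dimension $2r$. For the actual spectrum and diameter of a bank,

$$\operatorname{tr}B=\frac1{2N}\sum_{i,j}D_{ij}^2\le\frac{N\Delta^2}2,\qquad\text{so}\qquad n_k\le N\ \text{ whenever }\lambda_k>0. \tag{2}$$

Hence $\Psi_r\le\sqrt{\tau_{r+1}h_r(N)}$ always. For polynomial decay, $\Psi_r$ is smaller by a factor of order $\sqrt{\min\{r,\log(2+N/r)\}}$.

Gaussian-width bounds also fall short for polynomial decay. The residual of the bank $\{\pm\sqrt{\lambda_k/2}\,e_k\}_{k\le2r}$ has width of order $\sqrt{\lambda_r\log r}$, which costs a factor $\sqrt{\log r}$.

## 5 Discussion

The worst-case dimension of an independent embedding is obtained by evaluating a JL-type formula at each level of the spectrum and taking the largest value. Among the spectra in the table, truncation has the optimal order only under superexponential decay.

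Like (1), these results concern expressivity on a fixed bank with Euclidean uncalibrated targets. They do not address training or transfer to unseen models, and the constants are not optimized. The improvement in Theorem 3 allows errors of both signs. A formula for $\mathcal E_r$ with no loss in dimension for arbitrary spectra remains open.

## References

- N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.
- N. Alon, B. Klartag. Optimal compression of approximate inner products and dimension reduction. FOCS, 2017.
- D. Arvanitakis, V. Chatziafratis, Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346, 2026.
- K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
- J. Błasiok, C. Tsourakakis. ADAGIO: Fast data-aware near-isometric linear embeddings. arXiv:1609.05388, 2016.
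- S. Budzinskiy. On the distance to low-rank matrices in the maximum norm. arXiv:2312.12905, 2023.
- M. Elkin, A. Filtser, O. Neiman. Prioritized metric structures and embedding. STOC, 2015.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning 18, 1995.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Geometric Aspects of Functional Analysis, 1988.
- V. Jain. The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782, 2026.
- K. G. Larsen, J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. FOCS, 2017.
- B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist. 28, 2000.
- A. Levy, H. Ramadas, T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. IPCO, 2017.
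- Y.-W. E. Lin, D. Herbst, S. Jegelka. Learning to compare neural representations from parameterized computation graphs. arXiv, November 2026.
- S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. 44, 2015.
- A. Modell. Entrywise error bounds for low-rank approximations of kernel matrices. arXiv:2405.14494, 2024.
- P. Shukla, G. R. Gupta, K. Dutta. DiffRed: Dimensionality reduction guided by stable rank. AISTATS, 2024.
- M. Udell, A. Townsend. Why are big data matrices approximately low rank? SIAM J. Math. Data Sci. 1, 2019.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc. 133, 1968.
- L. Welch. Lower bounds on the maximum cross correlation of signals. IEEE Trans. Inform. Theory 20, 1974.

# Appendices

## A Upper bound for arbitrary spectra

We keep $r$ principal coordinates and compress the residuals into $r$ more. The spectrum allows only a few long residuals, and we give these the smallest relative error.

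### A.1 Rank reduction with unequal tolerances

**Lemma 5.** *For unit vectors $w_1,\dots,w_M\in\mathbb R^d$, there is a matrix $P\succeq0$ of rank less than $3d/4$ with*
$$|w_\ell^\top Pw_\ell-1|\le24\sqrt{\log(2+\ell/d^2)/d}\qquad\text{for all }\ell.$$

*Proof.* Put
$$L_\ell=\log(2+\ell/d^2),\quad \eta_\ell=24\sqrt{L_\ell/d},\quad\theta_\ell=\sqrt{dL_\ell},\quad\alpha_\ell=d^{-1}(1+\ell/d^2)^{-2}.$$
Comparison with an integral gives $\sum_\ell\alpha_\ell\le d$. Write $\xi_\ell(Q)=w_\ell^\top Qw_\ell$. Let $\mathcal K$ be the compact set of symmetric $Q$ with $\|Q\|\le1$ and $|\xi_\ell(Q)|\le\eta_\ell$ for all $\ell$. On $\mathcal K\times[0,\infty)$, define
$$\phi_\ell=\alpha_\ell e^{-\theta_\ell^2t/2}\cosh\big(\theta_\ell\xi_\ell(Q)\big),\qquad F(Q,t)=\|Q\|_F^2-\frac{d^2t}{16}-\sum_\ell\phi_\ell.$$

Since $F\le d-d^2t/16$, it has a maximizer $(Q,t)$. From $F(Q,t)\ge F(0,0)\ge-d$, we obtain $t\le32/d$ and $\sum_\ell\phi_\ell\le2d$.

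Call $\ell$ tight if $|\xi_\ell(Q)|=\eta_\ell$. A tight index has
$$\phi_\ell\ge\tfrac12\alpha_\ell e^{24L_\ell-16L_\ell}=\tfrac12\alpha_\ell(2+\ell/d^2)^8\ge32/d.$$
Hence at most $d^2/16$ indices are tight. The right derivative of $F$ in $t$ is nonpositive, which gives $\sum_\ell\theta_\ell^2\phi_\ell\le d^2/8$.

Let $U$ be the span of the eigenvectors of $Q$ with eigenvalues in $(-1,1)$, and let $u=\dim U$. Let $V$ be the space of symmetric $H$ with range in $U$ and with $\xi_\ell(H)=0$ for all tight $\ell$. For $H\in V$ and small $|s|$, we have $Q+sH\in\mathcal K$. The second-order condition at the maximum gives
$$2\|H\|_F^2\le\sum_\ell\theta_\ell^2\phi_\ell\,\xi_\ell(H)^2.$$
Sum this over an orthonormal basis of $V$. By Bessel's inequality, $\sum_H\xi_\ell(H)^2\le\|w_\ell w_\ell^\top\|_F^2=1$, so $\dim V\le d^2/16$.

Adding the tight constraints, we get $u(u+1)/2\le d^2/8$, and hence $u<d/2$. One of the eigenvalues $\pm1$ of $Q$ therefore has multiplicity greater than $d/4$. Take $P=I\mp Q$ accordingly. ∎

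**Lemma 6.** *For vectors $w_1,\dots,w_M$ in a Euclidean space and $r\ge1$, there is a linear map $T$ into $\mathbb R^r$ with*
$$(1-s_\ell)\|w_\ell\|^2\le\|Tw_\ell\|^2\le e^{s_\ell}\|w_\ell\|^2,\qquad s_\ell=180\sqrt{\log(2+\ell/r^2)/r}.$$

*Proof.* While the dimension exceeds $r$, apply Lemma 5 to the normalized current vectors and map by $P^{1/2}$ onto the range of $P$. If a current vector is zero, use any unit vector in its position. Each step multiplies the dimension by less than $3/4$. The relative errors for index $\ell$ thus sum to at most
$$24\sqrt{\log(2+\ell/r^2)/r}\,\sum_{j\ge0}(3/4)^{j/2}\le s_\ell.$$
The claim follows from $\prod(1+\delta_j)\le e^{\sum\delta_j}$ and, when $\sum\delta_j<1$, from $\prod(1-\delta_j)\ge1-\sum\delta_j$. ∎

### A.2 From relative to one-sided additive error

**Lemma 7.** *Let $y_1,\dots,y_N$ have norms $\beta_1\ge\dots\ge\beta_N$. There are $y_i'\in\mathbb R^r$ with*
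$$0\le\|y_i-y_j\|-\|y_i'-y_j'\|\le C\max_l\beta_l\sqrt{h_r(l)}\qquad\text{for all }i,j.$$

*Proof.* Put $\sigma_j=255\sqrt{\log(2+j/r)/r}$ and $\varepsilon=\max_j\beta_j\min\{1,\sigma_j\}$. We achieve error $32\varepsilon$, which suffices.

Call $j$ active if $\beta_j>2\varepsilon$. The active indices form an initial segment and satisfy $\sigma_j\le\varepsilon/\beta_j<1/2$. For active $j$, let $u_j=y_j/\beta_j$. List the vectors $u_j$ and $u_i-u_j$ ($i<j$) in order of increasing $j$. Those belonging to $j$ occupy positions at most $j^2$, and $s_{j^2}\le\sigma_j$. Take $T$ from Lemma 6 for this list, and set
$$u_j'=\frac{Tu_j}{\|Tu_j\|},\qquad\rho_j=(\beta_j-2\varepsilon)_+,\qquad y_j'=\rho_ju_j'.$$
For inactive $j$, set $y_j'=0$. Fix $i<j$, and write $D=\|y_i-y_j\|$ and $D'=\|y_i'-y_j'\|$.

If $j$ is inactive, then
$$D'=\rho_i\le\beta_i-\beta_j\le D\le\beta_i+\beta_j\le D'+4\varepsilon.$$

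If $j$ is active, write $\sigma=\sigma_j$, $g=\|u_i-u_j\|$ and $g'=\|u_i'-u_j'\|$. Since $\rho_i-\rho_j=\beta_i-\beta_j$,
$$D^2=(\beta_i-\beta_j)^2+\beta_i\beta_jg^2,\qquad D'^2=(\beta_i-\beta_j)^2+\rho_i\rho_jg'^2.$$
The same identity for $Tu_i$ and $Tu_j$ gives
$$g'^2\le\frac{\|T(u_i-u_j)\|^2}{\|Tu_i\|\,\|Tu_j\|}\le\frac{e^\sigma g^2}{1-\sigma}\le\frac{g^2}{1-2\sigma}.$$
As $\rho_j\le(1-2\sigma)\beta_j$, we conclude that $D'\le D$.

In the other direction, $\|Tu_i\|$ and $\|Tu_j\|$ are within $\sigma$ of $1$. Thus $g'\ge(1-\sigma)g-2\sigma\ge g-4\sigma$, which implies $g'^2\ge g^2-8\sigma g$. We also have $\beta_i\beta_j-\rho_i\rho_j\le4\varepsilon\beta_i$, $\sigma\rho_j\le\varepsilon$ and $g\le2$. Therefore
$$D^2-D'^2\le4\varepsilon\beta_ig^2+8\varepsilon\beta_ig\le16\varepsilon\beta_ig.$$
Finally, $\beta_ig=\|y_i-\beta_iu_j\|\le D+(\beta_i-\beta_j)\le2D$. Hence $D-D'\le32\varepsilon$. ∎

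### A.3 Lengths of the residuals

**Lemma 8.** *Remove the first $r$ principal coordinates from a bank in $\mathcal B(\lambda,\Delta)$, and let $\beta_1\ge\dots\ge\beta_N$ be the norms of the residuals. Then $\beta_j^2h_r(j)\le8\Psi_r^2$ for all $j$.*

*Proof.* Write $h=h_r$. The origin is the centroid of the bank, so $\beta_j\le\Delta$. Any $j$ diagonal entries of the residual Gram matrix sum to at most its $j$ largest eigenvalues, so
$$j\beta_j^2\le\sum_{k=r+1}^{r+j}\lambda_k. \tag{3}$$
If $j\le r$, then $\beta_j^2\le\beta_1^2\le\tau_{r+1}$ and $j\le n_{r+1}$, and the claim follows.

Let $j>r$ and $n=r+j\le2j$. Call $k\in(r,n]$ large if $\lambda_k>\Delta^2$. If some large $k$ has $n_k\ge\sqrt{rn}$, then $h(n_k)\ge h(n)/2$, and
$$\beta_j^2h(j)\le2\Delta^2h(n_k)\le2\Psi_r^2.$$

Otherwise $r<n_k\le n$ for every $k\in(r,n]$. Since $\log(2+n_k/r)>1$, we have $h(n)\le h(n_k)\big(1+\log(n/n_k)\big)$. Using $k\lambda_k=\tau_kn_k$, we obtain
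$$\lambda_kh(n)\le\Psi_r^2\,\frac{f(n_k)}k,\qquad f(x)=x\big(1+\log(n/x)\big),$$
where $f$ is increasing on $(0,n]$.

Indices that are not large have $n_k=k$. They contribute at most $\sum_{k\le n}(1+\log(n/k))\le2n$ to $\sum_kf(n_k)/k$. With $t=\frac12\log(n/r)$, the large indices contribute at most
$$f(\sqrt{rn})\log(n/r)=2n\,t(1+t)e^{-t}\le2n.$$
By (3), $\beta_j^2h(j)\le4n\Psi_r^2/j\le8\Psi_r^2$. ∎

*Proof of Theorem 1(i).* Let $y_i$ be the residuals, ordered by decreasing norm. Let $z_i$ consist of the first $r$ principal coordinates of $x_i$, followed by the vector $y_i'$ from Lemma 7. For each $s$, the function $t\mapsto\sqrt{s^2+t^2}$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$. The one-sided bound for the residuals therefore passes to the full distances. By Lemma 8, it is at most $C\Psi_r$. ∎

## B Lower bounds for score error and retrieval

### B.1 Banks that encode a table

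Fix positive integers $p,d,M$ such that $M=1$ or $Md\le e^{d/16}$. Put
$$b=2dM,\qquad m=pb,\qquad H=p\log b.$$

There are $M$ orthonormal bases of $\mathbb R^d$ such that vectors from different bases have inner products at most $1/2$ in absolute value. Indeed, for independent random bases, each of the fewer than $M^2d^2/2$ pairs fails with probability at most $2e^{-d/8}$. Let $\mathcal C$ consist of these vectors and their negatives. Then $|\mathcal C|=b$ and $\sum_{w\in\mathcal C}ww^\top=2MI$.

Split $\mathbb R^{pd}$ into $p$ blocks. Let $u_{l,w}$ be the vector with $w\in\mathcal C$ in block $l$ and zeros elsewhere. For a *table* $\omega\in\mathcal C^{m\times p}$, put
$$v_j=p^{-1/2}\sum_{l=1}^pu_{l,\omega_{jl}},\qquad S=\sum_{j=1}^mv_jv_j^\top.$$
For a uniform table, the $v_j$ are independent unit vectors with $\mathbb Ev_jv_j^\top=I/(pd)$. Hence
$$\mathbb E\operatorname{tr}S^2\le m+m^2/(pd)\le3Mm.$$
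Call $\omega$ *typical* if $\operatorname{tr}S^2\le6Mm$. At least half of all tables are typical.

For typical $\omega$, let $\Pi$ project onto the eigenspaces of $S$ with eigenvalues at most $4096M$. Define the bank $X_\omega$ to consist of $0$, the $m$ points $u_{l,w}$, and the $2m$ points $\pm\Pi v_j$. It is centered, lies in the unit ball, and has scatter matrix at most $8194M\,I_{pd}$. Consequently,

$$\frac{\sqrt{\tau_k}}{100}X_\omega\in\mathcal B(\lambda,\Delta)\qquad\text{whenever }pd\le k\text{ and }M\le n_k/k. \tag{4}$$

The projection preserves most of the table, because
$$\sum_j\|v_j-\Pi v_j\|^2\le\frac{\operatorname{tr}S^2}{4096M}\le\frac{6m}{4096}.$$
Call a cell $(j,l)$ *good* if block $l$ of $v_j-\Pi v_j$ has norm at most $1/(8\sqrt p)$. At most $3mp/32$ cells are not good. In a good cell,

$$\langle\Pi v_j,\ u_{l,\omega_{jl}}-u_{l,w}\rangle\ge\frac1{2\sqrt p}-\frac2{8\sqrt p}=\frac1{4\sqrt p}\qquad(w\ne\omega_{jl}). \tag{5}$$

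**Lemma 9.** *Let $H\ge8$. Suppose that every typical table agrees with some member of a family $\mathcal F$ in at least $7/8$ of the cells. Then $\log|\mathcal F|\ge mH/8$.*

*Proof.* The binary entropy of $1/8$ is less than $5/8$. A fixed table therefore agrees in this sense with at most $2^{5mp/8}b^{mp/8}\le b^{3mp/4}$ tables. Hence $|\mathcal F|\ge\frac12e^{mH/4}\ge e^{mH/8}$. ∎

### B.2 Score error

We use a consequence of polarization. Suppose that a bank contains $0$, and that an embedding $z$ with $z(0)=0$ has error at most $\varepsilon\le\rho$. Then

$$|\langle z(x),z(x')\rangle-\langle x,x'\rangle|\le6\varepsilon\rho\qquad\text{whenever }\|x\|,\|x'\|\le\rho. \tag{6}$$

**Lemma 10.** *There is an absolute $c_0\in(0,1/8]$ with the following property. If $1\le r\le c_0H$, then for some typical $\omega$, every embedding of $X_\omega$ in $\mathbb R^r$ has error greater than $1/(200\sqrt p)$.*

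*Proof.* Suppose that every typical $X_\omega$ has an embedding with at most this error. Translate it so that $0$ maps to $0$. The images have norm at most $2$. By (6), inner products are preserved to within $t=1/(32\sqrt p)$.

Round each coordinate of each image, independently and without bias, to an adjacent multiple of $\eta=1/(200\sqrt H)$. The rounded vectors have norm at most $3$. For the images $z,z'$ of two different sites,
$$\langle\bar z,\bar z'\rangle-\langle z,z'\rangle=\langle\bar z-z,z'\rangle+\langle\bar z,\bar z'-z'\rangle.$$
Apply Hoeffding's inequality to each term, conditioning on $\bar z$ in the second. Each exceeds $t$ in absolute value with probability at most $2e^{-2t^2/(9\eta^2)}\le2b^{-8}$.

Decode cell $(j,l)$ by choosing the $w$ that maximizes the inner product of the rounded images of $\Pi v_j$ and $u_{l,w}$, with a fixed rule for ties. Except with probability $4b^{-7}\le1/32$, all $b$ of these inner products are within $3t$ of their true values. In that event, (5) shows that a good cell is decoded correctly, since $6t<1/(4\sqrt p)$. Some rounding therefore decodes at least $7/8$ of all cells correctly.

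The decoded table is determined by $2m$ points of $\eta\mathbb Z^r$ of norm at most $3$. The grid cubes centered at such points lie in the ball of radius $4$. By volume, the number of such points is at most
$$\big(4\sqrt{2\pi e/r}/\eta\big)^r=(CH/r)^{r/2}.$$
Lemma 9 gives $r\log(CH/r)\ge H/8$. This fails when $r/H\le c_0$ and $c_0$ is small. ∎

*Proof of Theorem 1(ii).* Let $A\ge32/c_0$ and $R=Ar$. Fix $k>R$ with $\lambda_k>0$, and put $h=h_R(n_k)\in[1/R,1]$. Choose
$$p=\lceil1/h\rceil,\qquad d=\lfloor k/p\rfloor,\qquad M=\max\big\{1,\lfloor\min\{n_k/k,\ e^{d/16}/d\}\rfloor\big\}.$$
Then $p\le\min\{R,2/h\}$, $k/2\le pd\le k$, and $b\ge\min\{dn_k/k,\ e^{d/16}\}$.

If $b\ge e^{d/16}$, then $H\ge pd/16\ge R/32$. Otherwise $b\ge\max\{2,n_k/(2R)\}$, so $2+n_k/R\le3b\le b^3$, and $H\ge pRh/3\ge R/3$. In both cases $r\le c_0H$. Lemma 10 and (4) give
$$\mathcal E_r\ge\frac{\sqrt{\tau_k}}{20000\sqrt p}\ge c\sqrt{\tau_kh_R(n_k)}.$$
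Take the supremum over $k$. ∎

*Proof of Theorem 1(iii).* We may assume that $\Psi_{Ar}>0$. The supremum is attained at some $k<N$. By (2), the bank constructed above has $1+3m\le1+6n_k\le7N$ sites, all of norm at most $\Delta/2$. Place it in the first $k$ coordinates of $\mathbb R^N$, and let $S_0$ be its scatter matrix.

The matrix $\operatorname{diag}(\lambda_1,\dots,\lambda_N)-S_0$ is positive semidefinite, with trace at most $N\Delta^2/2$. Take an orthonormal eigenbasis. For each eigenvector $w$ with eigenvalue $\mu>0$, add $t=\lceil2\mu/\Delta^2\rceil$ copies of each of the points $\pm\sqrt{\mu/(2t)}\,w$. This adds at most $4N$ sites, again of norm at most $\Delta/2$. The enlarged bank is centered and has spectrum $\lambda$. Adding sites cannot decrease the optimal error. ∎

*Proof of Corollary 2.* The inequality $\Psi_r\le\varepsilon$ holds exactly when every $k$ with $\zeta=\tau_k/\varepsilon^2>1$ satisfies $r\ge k$ or $r\ge\zeta\log(2+n_k/r)$. The latter means $r\ge\zeta x$, where $x=\log(2+w/x)$ and $w=n_k/\zeta$.

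Since $x\ge\log2$, we have $x\le2\log(2+w)$. Since $2+w\le(1+x)e^x\le e^{2x}$, we have $x\ge\frac12\log(2+w)$. The least $r$ with $\Psi_r\le\varepsilon$ is thus within constant factors of $d(\varepsilon)$. Now apply Theorem 1. ∎

### B.3 Retrieval

We use Warren's theorem (1968) in the form given by Goldberg and Jerrum (1995). It states that $n$ real polynomials of degree at most $\delta$ in $v\le n$ variables have at most $(8e\delta n/v)^v$ sign vectors in $\{-,0,+\}^n$.

*Proof of Theorem 4.* An embedding with error $\varepsilon$ has regret at most $2\varepsilon$ on every list, which gives the upper bound.

For the lower bound, take $d=M=1$ and $p=Ar$. Then $\mathcal C=\{\pm1\}$ and $H=p\log2$. The task on $X_\omega$ draws a uniform cell $(j,l)$, with query $\Pi v_j$ and candidates $u_{l,1},u_{l,-1}$. In a good cell, (5) shows that the squared distances to the two candidates differ by at least $1/(2\sqrt p)$. Both distances are at most $2$, so returning $u_{l,-\omega_{jl}}$ incurs regret at least $1/(8\sqrt p)$.

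Suppose that every typical $\omega$ admits a predictor with expected regret at most $1/(256\sqrt p)$. It answers at most $mp/32$ good cells wrongly, so its answers agree with $\omega$ in at least $7/8$ of the cells. The answers are determined by the signs of $mp$ quadratic polynomials in $2mr$ variables. Warren's theorem and Lemma 9 give
$$2mr\log(8eA)\ge mAr(\log2)/8.$$
This is false once the absolute constant $A$ is large enough. Rescaling as in (4), with $k=p$, completes the proof. ∎

## C Rapidly decaying spectra

Throughout this appendix, $\Delta=\infty$.

### C.1 Adding the residual to the leading coordinates

A coordinate that few sites use can absorb part of the residual while disturbing few distances. This allows us to improve on truncation without adding dimensions.

**Proposition 11.** *Suppose that $\lambda_{r+1}>0$ and $T_k=\sum_{l\ge k}\lambda_l<\infty$. Put*
$$L_k=\log(2rT_k/\lambda_{r+1}),\qquad\kappa=\sum_{k\le r}1/L_k.$$
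*Then $\mathcal E_r^2\le C\lambda_{r+1}/(1+\kappa)$.*

*Proof.* For $k\le r$, the $L_k$ are nonincreasing and $e^{L_k}\ge4r$. In particular, $\kappa\le r$. If $\kappa<1$, use (1). Otherwise, put $\varepsilon^2=\lambda_{r+1}/\kappa$.

Work in principal coordinates. Let $k(i)\ge0$ be the least $k$ such that the coordinates of $x_i$ beyond $k$ have norm at most $\varepsilon$. Set those coordinates to zero. This changes each distance by at most $2\varepsilon$. For $1\le k\le r$, the set $S_k=\{i:k(i)\ge k\}$ satisfies
$$|S_k|\le T_k/\varepsilon^2\le e^{L_k}.$$
Write the modified point as $(u_i,y_i)$ with $u_i\in\mathbb R^r$. Then $\|y_i\|^2\le\lambda_{r+1}$, and $y_i=0$ unless $i\in S_r$.

Let $W$ have $r$ rows and independent centered Gaussian entries, with variance $p_k=1/(\kappa L_k)$ in row $k$. The $p_k$ are nondecreasing and sum to $1$. Define $z_i=u_i+Wy_i$.

*Cross terms.* If $u$ is supported on the first $k$ coordinates, then $\langle u,Wy_i\rangle$ is Gaussian with variance at most $\varepsilon^2\|u\|^2/L_k$. Thus
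$$|\langle u,Wy_i\rangle|\le4\varepsilon\|u\|$$
except with probability $2e^{-8L_k}$.

For $i\in S_r$ and any $j$, split $u_i-u_j$ after coordinate $k=\min\{k(j),r\}$. The first part vanishes if $k=0$. For each $k\ge1$, at most $e^{2L_k}$ pairs $(i,j)$ occur, since $i,j\in S_k$. The second part depends only on $i$ and $k$ and vanishes if $k=r$, which leaves at most $re^{L_r}\le e^{2L_r}$ possibilities. Hence, except with probability $2(r+1)(4r)^{-6}<1/2$,
$$|\langle u_i-u_j,Wy_i\rangle|\le8\varepsilon\|u_i-u_j\|\qquad\text{for all }i,j.$$

*Quadratic terms.* For $y\ne0$, the ratio $\|Wy\|^2/\|y\|^2$ has the law of $\sum_kp_kg_k^2$, with independent standard Gaussians $g_k$. By Laurent and Massart (2000, Lemma 1), this sum differs from $1$ by more than $2\|p\|_2\sqrt x+2\|p\|_\infty x$ with probability at most $2e^{-x}$.

Take $x=4L_r$. Since $\|p\|_2^2\le\|p\|_\infty=p_r$, the deviation is at most $12/\sqrt\kappa$. Up to sign, there are at most $e^{2L_r}$ nonzero differences $y=y_i-y_j$, and each has norm at most $2\sqrt{\lambda_{r+1}}$. Except with probability $1/8$, all of them satisfy
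$$\big|\|Wy\|^2-\|y\|^2\big|\le24\varepsilon\|y\|.$$

Choose $W$ satisfying both estimates. If two modified points are at distance $D$, then $\big|\|z_i-z_j\|^2-D^2\big|\le56\varepsilon D$. The total error is at most $58\varepsilon$. ∎

### C.2 A lower bound from groups of coordinates

The next bound extends the rank argument of Welch (1974). A group of coordinates acts as a single coordinate when its eigenvalues leave room for a net of its sphere.

**Proposition 12.** *Let $K>r$ with $\lambda_K>0$, and partition $\{1,\dots,K\}$ into $G$ nonempty sets $I_g$. Put $\mu_g=e^{-7|I_g|}\min_{k\in I_g}\lambda_k$. Then*
$$\mathcal E_r^2\ge c\,\min\Big\{1,\frac{K-r}G\Big\}\Big(\sum_g\frac1{\mu_g}\Big)^{-1}.$$

*Proof.* Let $d_g=|I_g|$. Choose a $1/2$-net $\mathcal N_g$ of the unit sphere of $\mathbb R^{I_g}$ that contains the coordinate vectors, with $|\mathcal N_g|\le5^{d_g}+d_g\le6^{d_g}$. Put
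$$R_g^2=\tfrac12\,6^{-d_g}\min_{k\in I_g}\lambda_k\ge\mu_g.$$
Consider the bank consisting of $0$ and the points $\pm R_gv$, $v\in\mathcal N_g$. It is centered, and its scatter matrix is at most $\operatorname{diag}(\lambda_1,\dots,\lambda_K)$.

Take an embedding $z$ in $\mathbb R^r$ with error $\varepsilon$ and $z(0)=0$. If $\varepsilon>R_g$ for some $g$, then $\varepsilon^2$ already satisfies the claimed bound. Otherwise, put $\delta_g=6\varepsilon/R_g$, and put $f_v=z(R_gv)/R_g$ for $v\in\mathcal N_g$. By (6),

$$|\langle f_v,f_{v'}\rangle-\langle v,v'\rangle|\le\max\{\delta_g,\delta_{g'}\}\qquad(v\in\mathcal N_g,\ v'\in\mathcal N_{g'}). \tag{7}$$

Let $F$ be the $r\times K$ matrix with columns $f_{e_k}$. Put $Q=F^\top F-I$ and $X=\|Q\|_F$. The eigenvalue $-1$ of $Q$ has multiplicity at least $K-r$. Hence
$$X^2\ge K-r\ge1,\qquad\|F\|^2\le1+X\le2X.$$

For $v\in\mathcal N_g$, let $\zeta_v=Fv-f_v$. Expanding the square and using (7) gives
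$$\|\zeta_v\|^2\le(1+\|v\|_1)^2\delta_g\le4d_g\delta_g.$$
Moreover, $(Qv)_k=\big(\langle f_{e_k},f_v\rangle-v_k\big)+\langle f_{e_k},\zeta_v\rangle$. If $k\in I_{g'}$ and $\delta_{g'}\ge\delta_g$, the net property and (7) give
$$\sum_{j\in I_g}Q_{kj}^2\le4\max_{v\in\mathcal N_g}(Qv)_k^2\le8\delta_{g'}^2+8\sum_{v\in\mathcal N_g}\langle f_{e_k},\zeta_v\rangle^2.$$

Sum over all such pairs $(k,g)$. Since $Q$ is symmetric, the left sides total at least $X^2/2$. With $Z=G\sum_g(6^{d_g}d_g\delta_g)^2$, the Cauchy–Schwarz inequality gives
$$X^2\le16G\sum_gd_g\delta_g^2+64\|F\|^2\sum_g6^{d_g}d_g\delta_g\le16Z+128X\sqrt Z.$$
Thus $K-r\le X^2\le129^2Z$. Since $216^dd^2\le e^{7d}$, we have $Z\le72\varepsilon^2G\sum_g1/\mu_g$, and the claim follows. ∎

### C.3 Proof of Theorem 3

Constants now depend on $a$ and $\gamma$. Put $m=r^{1-a}$. Since $1-(1-x)^a\asymp x$ on $[0,1]$, there are $c_1,C_1>0$ with

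$$c_1\frac sm\le\log\frac{\lambda_{K-s}}{\lambda_K}\le C_1\frac sm\qquad(r<K\le2r,\ 0\le s<K). \tag{8}$$

*Upper bound.* If $a>1$, then $m\log r$ is bounded, and (1) suffices. Let $a\le1$. For $l\ge k$, we have $l^a-k^a\ge(l/k)^a-1$, so comparison with an integral gives $T_k\le Ck\lambda_k$. By (8), $L_{r+1-s}\le C(\log r+s/m)$. Therefore
$$\kappa\ge cm\sum_{s=1}^r\frac1{m\log r+s}\ge cm\log\Big(1+\frac r{1+m\log r}\Big)\ge cm\log r,$$
where the last step uses $r/(1+m\log r)\ge cr^{a/2}$. Apply Prop. 11.

*Lower bound.* Take $K=r+\lceil m\rceil\le2r$. By (8), $\lambda_K\ge c\lambda_{r+1}$. Put $\theta=c_1/(14m)$, and define
$$s_0=0,\qquad s_{g+1}=s_g+1+\lfloor\theta s_g\rfloor,\qquad I_g=\{K-s:\ s_g\le s<\min(s_{g+1},K)\}.$$
The nonempty sets $I_g$ partition $\{1,\dots,K\}$. Since $|I_g|\le1+\theta s_g$, (8) gives $\mu_g\ge e^{-7+7\theta s_g}\lambda_K$. Summing a geometric series,
$$\sum_g1/\mu_g\le C\lceil m\rceil/\lambda_K.$$

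Also, $s_1=1$ and $s_{g+1}\ge(1+\theta)s_g$. The number of parts therefore satisfies
$$G\le2+\frac{\log K}{\log(1+\theta)}\le C(1+m\log r).$$
Here we used $\log(1+\theta)\ge c/m$ when $a\le1$, and $\log(1+\theta)\ge c\log r$ when $a>1$. Prop. 12 now gives
$$\mathcal E_r^2\ge\frac{c\lambda_K}{\max\{\lceil m\rceil,G\}}\ge\frac{c\lambda_{r+1}}{1+m\log r}.\qquad∎$$
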